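# Mining Multi-Label Samples without Separability: Sharp Error Bounds for the Min–Max Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-to-multi-label (S2M) sampling generates multi-label data from examples that carry one positive label each. It rests on a theorem of Cho et al., which writes every joint class density as a min–max expression in the single-class densities. That theorem requires a disjoint-support condition for every pair of labels and gives no error bound when the condition fails. We remove the condition. For an arbitrary distribution, we couple the true labels with the labels prescribed by the formula, and bound the number $d$ of disagreements through the total pairwise overlap $D$. One coupling satisfies both $\mathbb P(d\ge r)\le D/r^2$ and $(\mathbb E d^q)^{1/q}\le C_q\sqrt D$ for all $0<q\le2$. The constants are explicit, optimal, and independent of the number of labels. In particular, $C_1=2/\sqrt3$, and $C_2$ is the positive root of $\kappa\tanh\kappa=1$. We also determine the exact worst-case error as the number of labels grows, and show that the formula is asymptotically minimax among all rules that preserve the single-class densities. The original theorem is the case $D=0$.

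## 1 Introduction

Controlling several attributes of a generated sample normally requires training data in which all those attributes are annotated. Cho et al. [1] showed that one positive label per example, together with the class priors, can suffice. Let $f_i$ be the density of class $i$, weighted by its prior. Their main theorem identifies the density of "all classes in $I$ and none in $J$" as
$$
\Big(\min_{i\in I}f_i-\max_{j\in J}f_j\Big)^+ .
$$
The identity holds exactly when, for every pair $i\ne j$, the classes "$i$ but not $j$" and "$j$ but not $i$" have disjoint supports. We call this condition *separability*.

Separability fails when labels are ambiguous. For example, it fails if some annotators mark an image as black-haired but not brown-haired, and others do the reverse. Since the theorem is an equivalence, no weaker condition makes the formula exact. The question is then how far the formula can be from the truth, and whether another formula would do better. This is not immediate, because separability concerns only pairs of labels, while the formula describes $2^n-1$ joint classes.

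In this paper, we answer both questions. We show that any label distribution can be coupled with the one given by the formula so that their Hamming distance is bounded, almost surely, by a mean absolute deviation of the *number* of positive labels. This reduces the problem to one dimension, and the reduction loses nothing in the worst case. Our contributions are the following:

- We extend the theorem of [1] to all label distributions (Theorem 1).
- We derive tail and moment bounds with optimal constants (Theorem 2). If the average overlap of a pair is $\varepsilon$, the expected fraction of wrong labels is at most $2\sqrt{\varepsilon/3}$, for any number of labels.
- We determine the asymptotic worst-case error for every continuous nondecreasing loss, and prove that the formula is asymptotically minimax for the Hamming loss (Theorem 3).
- We extend the bounds to real-valued attributes, which gives a sharp stability inequality for comonotonicity (Corollary 4).

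## 2 Related Work

**Composing generative models.** Besides S2M sampling [1], classifier guidance has been used to combine pretrained generators [2]. Alesiani et al. [3] and Gerhartz et al. [4] give exact rules for Boolean combinations of conditions, provided that the subformulas being combined are conditionally independent or mutually exclusive. Our bounds require no structural condition on the labels.

**Comonotonicity.** Separability says that the labels are pairwise comonotone given the data point. The theorem of [1] is thus a form of the classical fact that pairwise comonotone variables are jointly comonotone [5]. Comonotonicity is also characterized by maximal variance of the coordinate sum [6], and this variance has been used as an index of dependence [7]. The sum is dominated in convex order by the comonotone sum [5], so Strassen's theorem [8] gives a martingale coupling of the two sums. These results do not bound the distance between the two vectors. We construct a martingale coupling that does.

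Our proof uses the standard correspondence between laws on the line and convex potentials [9]. Convex envelopes of potentials also appear in martingale transport [10]. The scalar inequality behind $C_1$ is due to Plackett [11]; see [12] for related bounds.

**Stability of optimal transport.** Coercivity estimates bound the distance from a transport plan to the optimal plan by its excess cost. Li and Nochetto [13] obtain one when the optimal map is Lipschitz. Ford [14] treats two compactly supported marginals in dimension at least two, one of them regular, and obtains a sharp exponent of at most $1/4$ in $W_2$. Han and Zhu [15] obtain exponent $1/4$ for several marginals when the source has a bounded density, comparing plans at a common source point. Corollary 4 concerns marginals on the line. There it gives exponent $1/2$ and the optimal constant, for any number of marginals and with no assumption beyond finite second moments.

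## 3 Methods

### 3.1 Problem Setting

Let $x\in X$ have density $p$ with respect to a $\sigma$-finite measure; finite $X$ is allowed. Let $y\in\{0,1\}^n$ be its label vector, and write $N=\{1,\dots,n\}$ and $|y|=\sum_i y_i$. For disjoint $I,J\subseteq N$ with $I\neq\emptyset$, put
$$
f_{(I,J)}(x)=p(x)\,\mathbb P(y_i=1\ \forall i\in I,\ y_j=0\ \forall j\in J\mid x),
$$
and let $f_i=f_{(\{i\},\emptyset)}$ and $\eta_i(x)=\mathbb P(y_i=1\mid x)$. The min–max formula is
$$
\hat f_{(I,J)}=\Big(\min_{i\in I}f_i-\max_{j\in J}f_j\Big)^+,\qquad \max\emptyset:=0. \tag{1}
$$
Theorem 1 of [1] states that a family of non-negative functions satisfies $f=\hat f$ if and only if

(a) $f_{(I,J)}=\sum_{S:\,I\subseteq S\subseteq N\setminus J}f_{(S,N\setminus S)}$ for all $(I,J)$, and

(b) for $i\ne j$, the functions $f_{(\{i\},\{j\})}$ and $f_{(\{j\},\{i\})}$ are never positive at the same point.

Condition (a) holds for every distribution. We do not assume (b). We measure its failure by the *overlap*
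$$
D=\sum_{i\ne j}\int_X\min\{f_{(\{i\},\{j\})},\,f_{(\{j\},\{i\})}\}, \tag{2}
$$
where the sum is over ordered pairs. Lemma 1 shows that $0\le D\le n^2/4$.

Formula (1) always describes a distribution. Let $U$ be uniform on $[0,1]$ and independent of $x$, and set
$$
z_i=\mathbf 1\{U<\eta_i(x)\}. \tag{3}
$$
The class densities of $(x,z)$ are exactly the $\hat f_{(I,J)}$. We call the law of $(x,z)$ the *S2M law*. Conditioning it on a joint class gives the target of S2M sampling.

A *coupling* is a triple $(x,y,z)$ in which $(x,y)$ has the true law and $(x,z)$ has the S2M law. The data point is shared, and the error is the Hamming distance $d=\|y-z\|_1$.

### 3.2 The Min–Max Formula without Separability

For a law $\nu$ on $\mathbb R$ with bounded support, define its *potential* by
$$
k_\nu(t)=\int|t-s|\,\nu(ds).
$$

**Theorem 1.** *For every law of $(x,y)$, there is a coupling such that the conditional law $\nu=\nu_{x,y}$ of $|z|$ given $(x,y)$ satisfies:*

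1. *$\nu$ has mean $|y|$ almost surely, and $\mathbb E\operatorname{Var}(\nu)=D$;*
2. *$d\le k_\nu(|z|)$ almost surely.*

*Proof.* See Appendix A. ∎

Part 1 alone follows from Strassen's theorem. The new assertion is that part 2 can hold at the same time.

**Recovering the separable case.** Let a non-negative family satisfy (a) and (b), and fix $x$. Give weight $f_{(S,N\setminus S)}(x)$ to the indicator vector of each nonempty $S$, give weight $1$ to the zero vector, and normalize. This law has $D=0$. Hence $\nu$ is a point mass, $k_\nu(|z|)=0$, and $y=z$. Since (1) is homogeneous, $f=\hat f$ at $x$. The converse implication in [1] can be read off from (3).

**Error bounds.** For $0<q\le2$, $c>0$ and $u>1$, define
$$
v_c(u)=\min\Big\{1,\sqrt{c(u-1)u^{1-q}}\Big\},\qquad \Lambda(c)=\int_1^\infty\Big(\frac1{v_c(u)}-1\Big)du .
$$
There is a unique $c$ with $\Lambda(c)=1$ (Lemma 6). With this $c$, set
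$$
C_q=\frac{\Big(1+q\int_1^\infty u^{q-1}(1-v_c(u))\,du\Big)^{1/q}}{\Big(1+2\int_1^\infty(u-1)(1/v_c(u)-1)\,du\Big)^{1/2}}. \tag{4}
$$
In particular, $C_1=2/\sqrt3\approx1.155$ and $C_2=\kappa\approx1.200$, where $\kappa\tanh\kappa=1$. Finally, define the concave increasing function
$$
\omega(\delta)=\begin{cases}2\sqrt{\delta/3}, & 0\le\delta\le 1/12,\\[2pt] \frac12-6\left(\frac14-\delta\right)^2, & 1/12\le\delta\le1/4.\end{cases}
$$

**Theorem 2.** *The coupling of Theorem 1 satisfies*
$$
\mathbb P(d\ge r)\le D/r^2\qquad\text{for all } r>0, \tag{5}
$$
$$
(\mathbb E d^q)^{1/q}\le C_q\sqrt D\qquad\text{for all } 0<q\le2, \tag{6}
$$
$$
\mathbb E d/n\le\omega(D/n^2). \tag{7}
$$
*Conversely, every coupling satisfies*
$$
\mathbb E d/n\ge\tfrac12\Big(1-\sqrt{1-4D/n^2}\Big). \tag{8}
$$

*Proof.* See Appendix B. ∎

Inequalities (7) and (8) quantify both directions of the equivalence in [1]. Along any sequence of problems, the best achievable fraction of wrong labels tends to zero if and only if $D/n^2\to0$.

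### 3.3 Optimality

Let $\Psi:[0,1]\to\mathbb R$ be a continuous nondecreasing loss, and let $0\le\delta\le1/4$. The worst-case risk of the formula with $n$ labels is
$$
R_n^\Psi(\delta)=\sup_{\text{laws with }D\le\delta n^2}\ \ \inf_{\text{couplings}}\ \mathbb E\,\Psi(d/n).
$$
We compare it with the one-dimensional quantity
$$
\omega_\Psi(\delta)=\sup\Big\{\sum_l\lambda_l\int\Psi(k_{\nu_l})\,d\nu_l\ :\ \sum_l\lambda_l\operatorname{Var}(\nu_l)\le\delta\Big\},
$$
where $(\lambda_l)$ is a finite probability vector and the $\nu_l$ are laws on $[0,1]$.

We also compare (1) with other formulas. A *rule* receives $p,f_1,\dots,f_n$ and $\delta$, and returns a conditional law of $z$ given $x$. It is *marginal-preserving* if $\mathbb P(z_i=1\mid x)=\eta_i(x)$ for all $i$. Its *Hamming risk* is defined as $R_n^\Psi(\delta)$ is, with $\Psi(u)=u$ and with its output in place of the S2M law.

**Theorem 3.** *Let $0\le\delta\le1/4$.*

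1. *$R_n^\Psi(\delta)\le\omega_\Psi(\delta)$ for every $n$, and $R_n^\Psi(\delta)\to\omega_\Psi(\delta)$ as $n\to\infty$. In particular, neither $C_q$ in (6) nor any value of $\omega$ can be lowered in a bound on the risk that is uniform in $n$.*
2. *For any sequence of marginal-preserving rules, the lower limit of the Hamming risk is at least $\omega(\delta)$. For arbitrary rules, it is at least $\sqrt\delta$.*

*Proof.* See Appendix C. ∎

Thus (1) is asymptotically minimax among marginal-preserving rules at every level of overlap, without knowing that level. Giving up the marginals can gain at most a factor $2/\sqrt3$.

**Real-valued attributes.** Let $w\in\mathbb R^n$ be a square-integrable random vector with marginal quantile functions $Q_i$. Its comonotone version is $w^c=(Q_1(U),\dots,Q_n(U))$. Put
$$
D=\operatorname{Var}\Big(\sum_i w_i^c\Big)-\operatorname{Var}\Big(\sum_i w_i\Big)=\sum_{i<j}\Big(\mathbb E(w_i-w_j)^2-\mathbb E(w_i^c-w_j^c)^2\Big).
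$$
This is the excess cost of the law of $w$ in quadratic multi-marginal transport. For binary $w$, it equals the overlap (2) with $X$ a single point.

**Corollary 4.** *There is a coupling of $w$ and $w^c$ under which $d=\|w-w^c\|_1$ satisfies (5) and (6). The constants are the best possible that do not depend on $n$.*

*Proof.* See Appendix D. ∎

**Practical Considerations.** For a single target class, apply (5) with $r=1$ to the labels in $I\cup J$. This gives $\int|f_{(I,J)}-\hat f_{(I,J)}|\le D_{I\cup J}$, where only pairs within $I\cup J$ are counted.

If the $f_i$ are replaced by estimates $0\le g_i\le p$, using the same $U$ in (3) increases $\mathbb Ed$ by at most $\sum_i\int|f_i-g_i|$.

Finally, Lemma 1 gives $D=\sum_{i,j}\int\min\{f_i,f_j\}-\mathbb E|y|^2$. Beyond the $f_i$, evaluating our bounds therefore requires only the mean squared number of labels per example.

## 4 Examples

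We illustrate the bounds by exact calculations. Throughout, $B$ is a fair coin in $\{0,1\}$.

### 4.1 Two Competing Groups of Labels

Let $X$ be a single point and let $1\le r\le n/2$. Set $r$ labels equal to $1-B$ and the others equal to $B$. Then $D=r(n-r)$, and $z$ is the all-zero or the all-one vector. Every coupling has $d\ge r$, and $z=(B,\dots,B)$ gives $d=r$. So (8) is attained.

For $r=1$, the true law and the S2M law are mutually singular, although only one label in $n$ needs to change. Total variation cannot detect this closeness, which is why we use the Hamming distance.

### 4.2 Rare Ambiguous Data

Let $n=2r$. Give probability $\lambda$ to the data point above, and probability $1-\lambda$ to a second point with deterministic labels. Then $D=\lambda r^2$, and every coupling has $\mathbb P(d\ge r)=\lambda$. So (5) is attained for every integer $r\geq1$ and every $D\le r^2$.

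Taking $\lambda=r^{-2}$ gives $D=1$ and $\mathbb Ed^q=r^{q-2}$. Hence no moment of order $q>2$ can be bounded in terms of $D$ alone, and the range of $q$ in (6) is complete.

## 5 Limitations

Our results concern the distribution that S2M sampling targets. They do not address the training of the generator or the mixing of the Markov chain, and we report no experiments. The coupling compares two distributions; it does not assert that a fresh, independent annotation of $x$ will be close to $z$. The optimality statements in Theorem 3 are asymptotic in $n$, so smaller constants may hold for a fixed number of labels.

## 6 Conclusion

We extended the min–max theorem for joint class densities to arbitrary label distributions. The error of the formula is controlled by the pairwise overlap, with sharp constants that do not depend on the number of labels. As that number grows, no marginal-preserving rule has a smaller worst-case Hamming error.

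## References

[1] Y. Cho, D. Kim, M. A. Khan, J. Choo. Mining multi-label samples from single positive labels. *NeurIPS*, 2022.

[2] T. Garipov et al. Compositional sculpting of iterative generative processes. arXiv:2309.16115, 2023.

[3] F. Alesiani, J. Warrell, T. Bien, H. Christiansen, M. Ferraz, M. Niepert. Logical guidance for the exact composition of diffusion models. arXiv:2602.05549, 2026.

[4] G. Gerhartz, F. Alesiani, J. Warrell, H. Christiansen, M. Ferraz, M. Niepert. Logical guidance of stochastic interpolants. arXiv:2610.38648, 2026.

[5] J. Dhaene, M. Denuit, M. Goovaerts, R. Kaas, D. Vyncke. The concept of comonotonicity in actuarial science and finance: theory. *Insurance Math. Econom.* 31, 2002.

[6] K. C. Cheung, S. Vanduffel. Bounds for sums of random variables when the marginal distributions and the variance of the sum are given. *Scand. Actuar. J.*, 2013.

[7] J. Dhaene, D. Linders, W. Schoutens, D. Vyncke. The herd behavior index: a new measure for the implied degree of co-movement in stock markets. *Insurance Math. Econom.* 50, 2012.

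[8] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.

[9] R. V. Chacon, J. B. Walsh. One-dimensional potential embedding. *Séminaire de Probabilités X*, 1976.

[10] M. Beiglböck, D. Hobson, D. Norgilas. The potential of the shadow measure. *Electron. Commun. Probab.* 27, 2022.

[11] R. L. Plackett. Limits of the ratio of mean range to standard deviation. *Biometrika* 34, 1947.

[12] H. O. Hartley, H. A. David. Universal bounds for mean range and extreme observation. *Ann. Math. Statist.* 25, 1954.

[13] W. Li, R. H. Nochetto. Quantitative stability and error estimates for optimal transport plans. *IMA J. Numer. Anal.* 41, 2021.

[14] W. Ford. Quantitative stability, coercivity and uniqueness of optimal transport plans. arXiv:2609.35574, 2026.

[15] B.-X. Han, Z.-N. Zhu. Two-mode stability for multi-marginal optimal transport maps. arXiv:2606.23037, 2026.

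## Appendix A. Proof of Main Theorem

We begin with three lemmas. For a function $g$ on the integers, write $\Delta g(t)=g(t+1)-2g(t)+g(t-1)$. A function on $\{0,\dots,n\}$ is convex if $\Delta g(t)\ge0$ for $0<t<n$.

**Lemma 1.** *We have*
$$
D=\mathbb E|z|^2-\mathbb E|y|^2=\operatorname{Var}|z|-\operatorname{Var}|y|=\sum_{i<j}\big(\mathbb P(y_i\ne y_j)-\mathbb P(z_i\ne z_j)\big).
$$
*In particular, $D\le n^2/4$.*

*Proof.* Since $f_{(\{i\},\{j\})}=f_i-f_{(\{i,j\},\emptyset)}$, the $(i,j)$ term of (2) is
$$
\int\big(\min\{f_i,f_j\}-f_{(\{i,j\},\emptyset)}\big)=\mathbb Ez_iz_j-\mathbb Ey_iy_j .
$$
Summing, and using $\mathbb Ez_i=\mathbb Ey_i$, gives each identity. The last claim follows from $0\le|z|\le n$. ∎

**Lemma 2.** *Let $s\in\{0,\dots,n\}$. Let $k$ be convex on $\{0,\dots,n\}$ with $k(t)\ge|t-s|$, and with equality at $t=0$ and $t=n$. Extend $k$ to $\mathbb Z$ by $|t-s|$. Then $\nu=\frac12\Delta k$ is a probability law on $\{0,\dots,n\}$ with mean $s$, and $k_\nu=k$ on $\mathbb Z$.*

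*Proof.* We have $\Delta k(0)=k(1)-(s-1)\ge0$, and likewise $\Delta k(n)\ge0$. Outside $\{0,\dots,n\}$, $\Delta k$ vanishes. The increments of $k$ rise from $-1$ to $1$, so $\nu$ is a probability law.

Since $\Delta k_\nu=2\nu$, the difference $k-k_\nu$ is affine on $\mathbb Z$. If $\bar s$ is the mean of $\nu$, this difference equals $s-\bar s$ for $t\le0$ and $\bar s-s$ for $t\ge n$. It is therefore zero, and $\bar s=s$. ∎

Let $\operatorname{conv}g$ be the largest convex function below $g$ on $\{0,\dots,n\}$. Its value at $t$ is the minimum of $g(t)$ and the linear interpolations of $g$ between points $a<t<b$. So it depends continuously on $g$ and agrees with $g$ at $0$ and $n$. Moreover, for $0<t<n$,
$$
(\operatorname{conv}g)(t)<g(t)\ \Longrightarrow\ \Delta(\operatorname{conv}g)(t)=0. \tag{9}
$$
Otherwise the value at $t$ could be raised slightly without losing convexity.

The next lemma is the key step. Taking convex envelopes lowers an average, but one common correction restores it exactly.

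**Lemma 3.** *Let $h_y:\{0,\dots,n\}\to[0,n]$ be finitely many functions with probability weights $\mu(y)$. Suppose that $H=\sum_y\mu(y)h_y$ is convex. Then there is $\theta:\{0,\dots,n\}\to[0,\infty)$ with $\theta(0)=\theta(n)=0$ such that*
$$
\sum_y\mu(y)\operatorname{conv}(h_y+\theta)=H .
$$

*Proof.* Let $\Theta$ be the set of functions with values in $[0,n+1]$ that vanish at $0$ and $n$. For $\theta\in\Theta$, put $K^\theta=\sum_y\mu(y)\operatorname{conv}(h_y+\theta)$. Then $K^\theta=H$ at $0$ and $n$. The pointwise formula
$$
\theta\longmapsto\min\{n+1,\ (\theta+H-K^\theta)^+\}
$$
therefore defines a continuous map from $\Theta$ to itself. By Brouwer's theorem it has a fixed point $\theta$. Write $K=K^\theta$, and let $0<t<n$.

(i) Suppose $K(t)>H(t)$. The fixed-point equation forces $\theta(t)=0$. Then $\operatorname{conv}(h_y+\theta)(t)\le h_y(t)$ for every $y$, so $K(t)\le H(t)$, a contradiction.

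(ii) Suppose $K(t)<H(t)$. The fixed-point equation forces $\theta(t)=n+1$. Each $\operatorname{conv}(h_y+\theta)$ is at most $n$, because it is convex and at most $n$ at both endpoints. It is thus strictly below $h_y+\theta$ at $t$. By (9), $\Delta K(t)=0$.

By (i), $e=H-K$ is non-negative, and it vanishes at $0$ and $n$. If its maximum were positive, the smallest maximizer $t$ would satisfy $\Delta e(t)<0$. But (ii) gives $\Delta e(t)=\Delta H(t)\ge0$. Hence $e=0$. ∎

**Theorem 1 (restated).** *There is a coupling such that the conditional law $\nu$ of $|z|$ given $(x,y)$ has mean $|y|$, satisfies $\mathbb E\operatorname{Var}(\nu)=D$, and satisfies $d\le k_\nu(|z|)$ almost surely.*

*Proof.* First fix $x$, and let $\mu$ be the conditional law of $y$. Order the labels so that $\eta_1\ge\dots\ge\eta_n$. Let $z^t$ be the vector of $t$ ones followed by $n-t$ zeros. By (3), the S2M vector is $z^T$, where $T\in\{0,\dots,n\}$ satisfies $\mathbb P(T\ge i)=\eta_i$.

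Put $h_y(t)=\|y-z^t\|_1$. Then $h_y(t)\ge\big|t-|y|\big|$, with equality at $t=0$ and $t=n$. The expected Hamming distance to a fixed vector depends only on the marginals, so
$$
H(t):=\sum_y\mu(y)h_y(t)=\|z^t-\eta\|_1=\mathbb E\|z^t-z^T\|_1=\mathbb E|t-T|. \tag{10}
$$
In particular, $H$ is convex. Take $\theta$ from Lemma 3 and let $k_y=\operatorname{conv}(h_y+\theta)$.

The function $\big|t-|y|\big|$ is a convex minorant of $h_y+\theta$ that agrees with it at the endpoints. So Lemma 2 applies to $k_y$. It gives a law $\nu_y$ on $\{0,\dots,n\}$ with mean $|y|$ and potential $k_y$.

The mixture $\sum_y\mu(y)\nu_y$ has potential $\mathbb E|t-T|$ on $\{0,\dots,n\}$, by Lemma 3 and (10). The same holds at all other integers, because $\mathbb E|y|=\mathbb ET$. Taking second differences shows that the mixture is the law of $T$. We therefore obtain a coupling by drawing $y\sim\mu$, then $t\sim\nu_y$, and setting $z=z^t$.

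If $\nu_y(t)>0$, then either $t\in\{0,n\}$, or $t$ is interior and $\Delta k_y(t)>0$. In both cases $k_y(t)=h_y(t)+\theta(t)$, using (9) in the second. Hence
$$
\|y-z^t\|_1=h_y(t)\le k_y(t)=k_{\nu_y}(t),
$$
which is part 2.

It remains to make the choice measurable in $x$. Let $\hat\mu$ be the S2M label law with the marginals of $\mu$; it depends continuously on $\mu$. Let $\Gamma(\mu)$ be the set of couplings $\gamma$ of $\mu$ and $\hat\mu$ such that, for all $y$ and $z$,
$$
\sum_{z'}\gamma(y,z')(|z'|-|y|)=0,\qquad
\gamma(y,z)\sum_{z'}\gamma(y,z')\Big(\big||z|-|z'|\big|-\|y-z\|_1\Big)\ge0 .
$$
These conditions express the two properties just proved, so $\Gamma(\mu)$ is nonempty. The graph of $\Gamma$ is a compact subset of a Euclidean space. By the Kuratowski–Ryll-Nardzewski theorem, such a map has a Borel selection. Apply it to the conditional law of $y$ given $x$.

Finally, $\nu$ has mean $|y|$, so $\mathbb E\operatorname{Var}(\nu)=\mathbb E|z|^2-\mathbb E|y|^2=D$ by Lemma 1. ∎

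## Appendix B. Proof of the Error Bounds

In the following lemmas, $T$ is a bounded real random variable, $k(t)=\mathbb E|t-T|$, and $\sigma^2=\operatorname{Var}T$. The law of $k(T)$ is unchanged by translating $T$, so in Lemmas 4–6 we assume $\mathbb ET=0$. Then $k$ is convex and $k(t)\ge|t|$, with equality for large $|t|$. Write $m=\min k$.

**Lemma 4.** *For $r>0$, $\mathbb P(k(T)\ge r)\le\sigma^2/r^2$.*

*Proof.* If $r\le m$, then $r\le k(0)\le\sigma$ and there is nothing to prove. Otherwise $\{k<r\}$ is a nonempty interval $(a,b)$ with $k(a)=k(b)=r$.

Let $\pi=\mathbb P(T\ge b)$. The left derivative of $k$ at $b$ is $1-2\pi$, and it is positive, so $\pi<1/2$. Also $r=k(b)=b+2\mathbb E(T-b)^+\geq b$. Therefore
$$
\mathbb E[T;\,T\ge b]=b\pi+\tfrac12(r-b)\ge r\pi .
$$
By Cauchy–Schwarz, $\mathbb E[T^2;T\ge b]\ge r^2\pi$. The same argument for $-T$ gives $\mathbb E[T^2;T\le a]\ge r^2\,\mathbb P(T\le a)$. Add the two inequalities. ∎

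Suppose now that $T$ is not constant, so that $m>0$. For $u\ge m$, write $\{k\le u\}=[a(u),b(u)]$. For all but countably many $u>m$, the slopes
$$
v_+(u)=k'(b(u)),\qquad v_-(u)=-k'(a(u))
$$
exist and lie in $(0,1]$.

**Lemma 5.** *For $q>0$,*
$$
\mathbb Ek(T)^q=m^q+\frac q2\sum_\pm\int_m^\infty u^{q-1}(1-v_\pm)\,du,\qquad
\sigma^2=m^2+\sum_\pm\int_m^\infty(u-m)\Big(\frac1{v_\pm}-1\Big)du .
$$

*Proof.* Wherever $k$ is differentiable, $k'(t)=1-2\mathbb P(T>t)=2\mathbb P(T<t)-1$. Thus $\mathbb P(k(T)>u)=\frac12\sum_\pm(1-v_\pm(u))$ for almost every $u>m$. This gives the first identity.

For real $s$, we have $\int(|t-s|-|t|+s\operatorname{sgn}t)\,dt=s^2$. Taking expectations gives $\sigma^2=\int(k(t)-|t|)\,dt$. Compute this area by horizontal slices. With $\ell=b-a$,
$$
\sigma^2=m^2+\int_m^\infty(2u-\ell(u))\,du .
$$
The function $\ell$ is continuous and concave on $[m,\infty)$, hence locally absolutely continuous. It equals $2u$ for large $u$, and $\ell'=1/v_++1/v_-$ almost everywhere. Integration by parts turns the last integral into $\int_m^\infty(u-m)(\ell'-2)\,du$. ∎

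**Lemma 6.** *Let $0<q\le2$. The equation $\Lambda(c)=1$ has a unique solution, and*
$$
(\mathbb Ek(T)^q)^{1/q}\le C_q\,\sigma ,
$$
*with equality for some bounded nonconstant $T$. Moreover, $C_1=2/\sqrt3$ and $C_2=\kappa$.*

*Proof.* Let $c_0=0$ if $q<2$, and $c_0=1$ if $q=2$. The function $(u-1)u^{1-q}=(1-1/u)u^{2-q}$ is increasing. So for $c>c_0$, $v_c$ is nondecreasing and equals $1$ for large $u$. By dominated and monotone convergence, $\Lambda$ is continuous on $(c_0,\infty)$ and decreases strictly from $\infty$ to $0$. It is infinite for $0<c\le c_0$. Fix the unique $c$ with $\Lambda(c)=1$.

(i) *An upper bound.* For $\alpha,\beta>0$ and $0<v\le1$,
$$
(1-v)(\alpha-\beta/v)\le\big((\sqrt\alpha-\sqrt\beta)^+\big)^2, \tag{11}
$$
with equality at $v=\min\{1,\sqrt{\beta/\alpha}\}$. Indeed, the left side is non-positive if $\beta\ge\alpha$, and otherwise we use $\alpha v+\beta/v\ge2\sqrt{\alpha\beta}$. Take $\alpha=u^{q-1}$ and $\beta=c(u-m)$. Lemma 5 then gives, for nonconstant $T$,
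$$
\mathbb Ek(T)^q-\frac{qc}2\sigma^2\le A(m):=m^q-\frac{qc}2m^2+q\int_m^\infty\Big(\big(\sqrt{u^{q-1}}-\sqrt{c(u-m)}\big)^+\Big)^2du. \tag{12}
$$

(ii) *Maximizing $A$.* For $u>s>0$, put
$$
g(u,s)=\bigg(\sqrt{\frac{u^{q-1}}{c(u-s)}}-1\bigg)^+ .
$$
The integrand in (12) equals $u^{q-1}-c\int_m^ug(u,s)\,ds$, since both expressions have the same derivative in $m$ and agree at $m=u$. For $m$ in a compact subinterval of $(0,\infty)$, choose $L$ beyond that interval such that $g(u,m)=0$ for $u\ge L$. By Tonelli's theorem,
$$
A(m)=L^q-\frac{qc}2m^2-qc\int_m^L\!\!\int_s^Lg(u,s)\,du\,ds .
$$
A change of scale gives $\int_m^\infty g(u,m)\,du=m\Lambda(cm^{2-q})$. Hence
$$
A'(m)=qcm\big(\Lambda(cm^{2-q})-1\big).
$$
This is non-negative for $m\le1$ and non-positive for $m\ge1$. So $A(m)\le A(1)$.

(iii) *An extremal law.* For $u\ge1$, let $b_*(u)=\int_1^uds/v_c(s)$. This function is increasing and concave, and for large $u$ it equals $u-1+\Lambda(c)=u$. So $k_*(t)=b_*^{-1}(|t|)$ is even and convex, and equals $|t|$ for large $|t|$.

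The distributional derivative $\nu_*=k_*''/2$ is then a symmetric probability law with bounded support. Its potential is $k_*$, because the difference of the two is affine and vanishes for large $|t|$. For $T_*\sim\nu_*$ we have $m=1$ and $v_\pm=v_c$, so (11) and (12) are equalities.

Now rescale any nonconstant $T$ to have the variance of $T_*$. Steps (i) and (ii) give $\mathbb Ek(T)^q\le\mathbb Ek_*(T_*)^q$. So $T_*$ maximizes the scale-invariant ratio $(\mathbb Ek(T)^q)^{1/q}/\sigma$. By Lemma 5, the maximum is (4).

(iv) *The two special values.* For $q=1$, we have $\Lambda(c)=1/c$, so $c=1$. Both bracketed expressions in (4) then equal $4/3$, and $C_1=2/\sqrt3$.

For $q=2$, step (ii) shows that $A$ is constant, while (12) shows that $A(m)=m^2A(1)$. Thus $A=0$ and $C_2^2=c$. Write $\sqrt c=\coth s$ and substitute $u=\cosh^2\tau$:
$$
\Lambda(c)=\int_0^s(\tanh s\coth\tau-1)\,2\sinh\tau\cosh\tau\,d\tau=s\tanh s .
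$$
Hence $s=\kappa$ and $C_2=\coth\kappa=\kappa$. ∎

**Lemma 7.** *For $0\le\delta\le1/4$, the maximum of $\mathbb Ek(T)$ over $T\in[0,1]$ with $\sigma^2\le\delta$ is $\omega(\delta)$.*

*Proof.* For $\delta\le1/12$, the upper bound is Lemma 6 with $q=1$. The uniform law on $[0,\sqrt{12\delta}]$ attains it.

For $\delta\ge1/12$, put $a=6(1/4-\delta)\in[0,1]$. Write $T=Q(V)$, with $V$ uniform on $[-1,1]$ and $Q$ nondecreasing. For an independent copy $V'$,
$$
\mathbb Ek(T)=\mathbb E\big[\operatorname{sgn}(V-V')(Q(V)-Q(V'))\big]=2\,\mathbb E[VQ(V)]=2\,\mathbb E[VS],
$$
where $S=(Q(V)-Q(-V))/2$. We have $|S|\le1/2$ and $\mathbb ES^2\le\sigma^2\le\delta$.

The maximum of $2vs-2as^2$ over $|s|\le1/2$ is $v^2/(2a)$ if $|v|<a$, and $|v|-a/2$ otherwise. Averaging over $v$ gives
$$
\mathbb Ek(T)\le\frac12-\frac a2+\frac{a^2}6+2a\delta=\frac12-\frac{a^2}6=\omega(\delta).
$$
Equality holds for the law that spreads mass $a$ uniformly on $[0,1]$ and puts mass $(1-a)/2$ at each endpoint. Its variance is $1/4-a/6=\delta$. ∎

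*Proof of Theorem 2.* Condition on $(x,y)$, and apply the lemmas to $T=|z|$, whose conditional law is $\nu$. Since $d\le k_\nu(T)$, Lemmas 4, 6 and 7 give
$$
\mathbb P(d\ge r\mid x,y)\le\frac{\operatorname{Var}\nu}{r^2},\qquad
\mathbb E[d^q\mid x,y]\le C_q^q(\operatorname{Var}\nu)^{q/2},\qquad
\mathbb E\Big[\frac dn\,\Big|\,x,y\Big]\le\omega\Big(\frac{\operatorname{Var}\nu}{n^2}\Big).
$$
Each right side is concave in $\operatorname{Var}\nu$, which has mean $D$. Jensen's inequality gives (5)–(7).

For (8), take any coupling. If $y_i\ne y_j$ and $z_i=z_j$, then $y$ and $z$ disagree at exactly one of $i$ and $j$. There are $d(n-d)$ unordered pairs with the latter property. By Lemma 1 and Jensen's inequality,
$$
D\le\mathbb E[d(n-d)]\le\mathbb Ed\,(n-\mathbb Ed).
$$
Solving for $\mathbb Ed$ gives (8). ∎

## Appendix C. Proof of Optimality

The next lemma constructs a difficult label law for any proposed reconstruction $\rho$.

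**Lemma 8.** *Let $T\in\{0,\dots,n\}$ have probabilities that are multiples of $1/M$, and let $\eta_i=\mathbb P(T\ge i)$. For every law $\rho$ on $\{0,1\}^n$, there is a law $\mu$ with marginals $\eta$ and overlap at most $\operatorname{Var}T$ such that every coupling of $y\sim\mu$ and $z\sim\rho$ satisfies*
$$
\mathbb E\Big|\,\|y-z\|_1-\|z-\eta\|_1\Big|\le\tfrac12\sqrt{Mn}.
$$

*Proof.* Let $\xi_1,\dots,\xi_n$ be independent and uniform on $\{0,\dots,M-1\}$. For $u$ in the same set, define
$$
y^u_i=\mathbf 1\{(u+\xi_i)\bmod M<M\eta_i\},
$$
and let $\mu_\xi$ be the law of $y^u$ for uniform $u$. For every $\xi$, this law has marginals $\eta$. By Lemma 1, its overlap is at most $\operatorname{Var}T$.

Fix $u$ and $z$. As a function of $\xi$, the distance $\|y^u-z\|_1$ is a sum of $n$ independent indicators. Its mean is $\|z-\eta\|_1$ and its variance is at most $n/4$. Bounding a maximum of squares by their sum gives
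$$
\mathbb E_\xi\max_u\Big|\,\|y^u-z\|_1-\|z-\eta\|_1\Big|\le\tfrac12\sqrt{Mn}.
$$
Integrate over $z\sim\rho$, and choose $\xi$ for which the integrated maximum is at most this bound. Under any coupling with $\mu=\mu_\xi$, the vector $y$ is one of the $y^u$, so the claim follows. ∎

*Proof of Theorem 3.* The lower bounds are trivial for $\delta=0$, so in steps (ii) and (iii) we assume $\delta>0$.

(i) *Upper bound.* By its definition, $\omega_\Psi$ is concave and nondecreasing. For the coupling of Theorem 1,
$$
\mathbb E\Psi(d/n)\le\mathbb E\Psi\big(k_\nu(|z|)/n\big)\le\mathbb E\,\omega_\Psi\big(\operatorname{Var}(\nu)/n^2\big)\le\omega_\Psi(\delta).
$$

(ii) *Matching lower bound.* Take $(\lambda_l,\nu_l)$ admissible for $\omega_\Psi(\delta)$. On $[0,1]$, weak convergence of laws implies uniform convergence of potentials. So $\operatorname{Var}(\nu)$ and $\int\Psi(k_\nu)\,d\nu$ are weakly continuous in $\nu$. Contract the $\nu_l$ slightly and then approximate them. At an arbitrarily small cost in the objective, we may assume that $\sum_l\lambda_l\operatorname{Var}(\nu_l)<\delta$, and that each $\nu_l$ is uniform on a list of $M$ points, with repetitions allowed.

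Let $T_l=\lfloor nt\rfloor$ with $t\sim\nu_l$. Let $x=l$ with probability $\lambda_l$. Given $x=l$, draw $y$ from the law that Lemma 8 supplies for $T_l$, taking $\rho$ to be the corresponding S2M label law. For large $n$,
$$
D\le\sum_l\lambda_l\operatorname{Var}T_l\le\delta n^2 .
$$
Given $x=l$, the count $|z|$ has the law of $T_l$. By (10), $\|z-\eta\|_1$ is the potential of this law evaluated at $|z|$. Lemma 8 and the uniform continuity of $\Psi$ now give, uniformly over all couplings,
$$
\mathbb E\Psi(d/n)\longrightarrow\sum_l\lambda_l\int\Psi(k_{\nu_l})\,d\nu_l .
$$
Hence $R_n^\Psi(\delta)\to\omega_\Psi(\delta)$.

For $\Psi(u)=u$, Lemma 7 and the concavity of $\omega$ give $\omega_\Psi=\omega$. For $\Psi(u)=u^q$, apply the construction to the extremal law of Lemma 6, rescaled into $[0,1]$. This shows that $C_q$ cannot be lowered, even when $X$ is a single point.

(iii) *Other rules.* Let $X$ be a single point. Approximate the maximizer in Lemma 7 as in step (ii), obtaining a law $\nu$, and let $T=\lfloor nt\rfloor$ with $t\sim\nu$. The rule sees only the marginals $\eta_i=\mathbb P(T\ge i)$ and $\delta$. So its output $\rho$ is fixed before we choose $\mu$ by Lemma 8. If $\rho$ has marginals $\eta$, then
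$$
\mathbb E_\rho\|z-\eta\|_1=2\sum_i\eta_i(1-\eta_i)=\mathbb E|T-T'|,
$$
where $T'$ is an independent copy of $T$. For large $n$, the risk is therefore at least $\mathbb E|T-T'|/n-\frac12\sqrt{M/n}$. This tends to $\int k_\nu\,d\nu$, which can be made arbitrarily close to $\omega(\delta)$.

For an arbitrary rule, let $T$ equal $0$ or $L=\lfloor2\sqrt\delta\,n\rfloor$ with equal probability. Then $\operatorname{Var}T\le\delta n^2$, and $\|z-\eta\|_1\ge L/2$ for every binary $z$. Lemma 8 with $M=2$ gives risk at least $\sqrt\delta-o(1)$. ∎

## Appendix D. Real-Valued Attributes

*Proof of Corollary 4.* For a positive integer $m$, let $\phi_m$ truncate a real number to $[-m,m]$ and round it down to a multiple of $1/m$. Apply it to vectors coordinatewise. Encode $w$ by the binary labels
$$
\mathbf 1\{w_i\ge j/m\},\qquad i\in N,\quad -m^2<j\le m^2 .
$$
The number of positive labels is $m\sum_i\phi_m(w_i)+nm^2$. The Hamming distance between the codes of $w$ and $w'$ is $m\|\phi_m(w)-\phi_m(w')\|_1$.

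The labels of $w^c$ have the same marginals as those of $w$ and are nondecreasing functions of $U$. So they follow the S2M law. By Lemma 1, the overlap is $m^2D_m$, where
$$
D_m=\operatorname{Var}\Big(\sum_i\phi_m(w_i^c)\Big)-\operatorname{Var}\Big(\sum_i\phi_m(w_i)\Big).
$$
Theorem 2 therefore couples $\phi_m(w)$ and $\phi_m(w^c)$ so that their $\ell_1$ distance satisfies (5) and (6) with $D_m$ in place of $D$.

As $m\to\infty$, $\phi_m(w)\to w$ and $\phi_m(w^c)\to w^c$ in $L^2$. Hence $D_m\to D$, and the couplings are tight. A subsequence converges weakly to a coupling of $w$ and $w^c$. Inequality (6) passes to the limit by lower semicontinuity. For $0<r'<r$, the portmanteau theorem gives
$$
\mathbb P(d\ge r)\le\mathbb P(d>r')\le D/r'^2 ,
$$
and letting $r'\uparrow r$ gives (5).

The constants are already optimal for binary vectors, by Section 4.1 with $n=2r$ and by step (ii) of Appendix C. ∎
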